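# BOUNDING THE OSCILLATION OF SUCCESSIVE APPROXIMATIONS IN STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Linear two-stage programs with complete fixed recourse are approximated by taking conditional means of the data over a refining sequence of finite partitions. When both costs and constraints are random, the optimal values need not be monotone. It is proved that they have finite variation of order 3/2, for every distribution with finite second moments and every such sequence. For a fixed first-stage decision, the expected cost has total variation $O(\log n)$ over $n$ refinements. The optimal values for two distributions with bounded second moments differ by $O(\delta\log(1/\delta))$ as $\delta\to0$, where the distance $\delta$ uses convex test functions only. The constants depend only on the number of random parameters, the second moments and a local Lipschitz constant. Among bounds with this dependence, all three orders are best possible.

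## 1. Introduction

A classical way to discretize a stochastic program is to partition the range of the data and to concentrate the mass of each cell at its conditional mean ([10]). Römisch and Wakolbinger [17, Corollary 3.4] treat an arbitrary refining sequence of partitions, with random recourse costs, right-hand sides and technology matrices. They bound the error of the optimal value by a power of the bounded Lipschitz distance, which tends to zero by martingale convergence.

No rate in terms of the number of refinements is possible in this generality, since one may refine arbitrarily slowly. But one can ask *how often a refinement can change the optimal value by more than* $\varepsilon$. For deterministic costs, Jensen's inequality makes the values increase, so this happens $O(\varepsilon^{-1})$ times. For random costs the integrand is a saddle function, and the values can move up and down. The bounding schemes of [4] and [7] recover one-sided estimates by changing the approximating measures. We keep the conditional means and determine how much they can oscillate.

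We study the optimal value

$$\varphi(\mu):=\min\Big\{c^Tx+\int_Z Q(z,x)\,\mu(dz)\ \Big|\ x\in X_0\Big\},\tag{1.1}$$

$$Q(z,x):=\min\{a(u)^Ty\mid Wy=b(v)-A(v)x,\ y\ge0\},\qquad z=(u,v)\in Z:=U\times V.\tag{1.2}$$

Here $X_0$ is a nonempty compact polyhedron, the maps $a,b,A$ are affine, and $U\subseteq\mathbb R^{k_1}$, $V\subseteq\mathbb R^{k_2}$ are closed convex sets containing $0$. We put $k:=k_1+k_2$, with $k_1,k_2\ge1$. We assume complete recourse, and dual feasibility for all $u\in U$. The dependence between $u$ and $v$ is arbitrary; a parameter entering both costs and constraints is simply listed twice.

Each $Q(\cdot,x)$ is a *saddle function*, i.e. concave in $u$ and convex in $v$. By [17, Lemma 3.2] there is an $L$ such that every $f=Q(\cdot,x)$, $x\in X_0$, satisfies

$$|f(z)-f(\tilde z)|\le L\max\{1,|z|,|\tilde z|\}\,|z-\tilde z|.\tag{1.3}$$

Let $M(\mu):=1+\int|z|^2\mu(dz)$ be finite, and let $\mu_0,\mu_1,\dots$ be the conditional-mean approximations of $\mu$ along refining finite partitions. Our main result is

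$$\Big(\sum_{j\ge0}|\varphi(\mu_{j+1})-\varphi(\mu_j)|^{3/2}\Big)^{2/3}\le C\,L\,M(\mu).\tag{1.4}$$

Throughout, $C$ denotes constants depending only on $k$. Thus the answer to our question is $O(\varepsilon^{-3/2})$.

The best general stability estimate known to us is Lipschitz continuity of $\varphi$ in the Fortet–Mourier metric $\zeta_2$, whose test functions are all $f$ satisfying (1.3) with $L=1$ ([16]). Together with the orthogonality of martingale differences, it gives (1.4) with exponent 2 in place of 3/2. This is the usual bound $O(\varepsilon^{-2})$ for martingale fluctuations (cf. [9]). To go below 2 we use the saddle structure and optimal transport.

We also compare the stability of (1.1) with that of convex integrands, measured by

$$\delta(\mu,\nu):=\sup\Big\{\Big|\int g\,d(\mu-\nu)\Big|\ \Big|\ g:\mathbb R^k\to\mathbb R\text{ convex, satisfying (1.3) with }L=1\Big\}.\tag{1.5}$$

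If $\nu$ is a conditional-mean approximation of $\mu$, this is the largest Jensen gap. We show that random costs lose only a logarithmic factor against $\delta$.

In Section 2 we decompose saddle functions into pieces of different scales. In Section 3 we estimate their expectations along martingales. Section 4 contains the results for (1.1). Section 5 shows that the orders are attained already for $k=2$, by linear programs of growing size.

## 2. A multiscale decomposition of saddle functions

Let $B$ be the closed unit ball of $\mathbb R^k$ and $H(z):=(1+|z|^2)^{1/2}$. The function $H$ is convex and 1-Lipschitz, and $\nabla^2H\ge I/3$ on $B$. We say that $g$ *controls* $r$ if $g+r$ and $g-r$ are convex on $\mathbb R^k$.

Let $\mathcal G$ be the class of sums $G=\sum_{i\ge0}r_i$ of $C^2$ functions that vanish outside $B$ and satisfy

$$|r_i|\le2^{-i},\qquad\|\nabla^2r_i\|\le2^i,\qquad r_i\text{ is controlled by a 1-Lipschitz function.}\tag{2.1}$$

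Our aim is to build every saddle function satisfying (1.3) from members of $\mathcal G$.

The first lemma is only a tool, and we claim no originality for it. Its proof is a real-variable version of an argument of Popovici [15] in Kähler geometry, which develops ideas of Lamari, Chiose and Xiao. We write $\langle S,J\rangle:=\operatorname{tr}(SJ)$.

**2.1 Lemma:** Let $T:\mathbb R^k\to B$ be smooth and monotone. Then there is a smooth convex $C$-Lipschitz function $g$ on $\mathbb R^k$ with $h^T\nabla T\,h\le h^T\nabla^2g\,h$ on $B$ for all $h\in\mathbb R^k$.

**Proof:** Replacing $T$ by $(T+\nabla H)/2$, we may assume that the symmetric part $J$ of $\nabla T$ is positive definite. Let $\mathcal K$ be the set of smooth convex $k$-Lipschitz functions. It suffices to find $g\in\mathcal K$ with $\nabla^2g+I-J>0$ on $B$, and then to add $3H$.

Suppose there is none. Separate the convex set $\{\nabla^2g+I-J\mid g\in\mathcal K\}$ from the open cone of continuous positive definite matrix fields on $B$. This gives a positive semidefinite matrix measure $S_0$ on $B$, of total trace 1, with

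$$\int\langle\nabla^2g,dS_0\rangle\le\int\langle J,dS_0\rangle-1\qquad(g\in\mathcal K).$$

Now mollify $S_0$ and add a small multiple of $I$. The set $\mathcal K$ is stable under mollification, and $\int_{2B}\Delta g$ is bounded on $\mathcal K$. So we obtain a smooth positive definite field $S$ on $2B$ with

$$\sup_{g\in\mathcal K}\int_{2B}\langle\nabla^2g,S\rangle\,dz<w_0:=\int_{2B}w\,dz,\qquad w:=\langle J,S\rangle>0.\tag{2.2}$$

The optimal transport between smooth positive densities on closed balls is a diffeomorphism with a convex potential that is $C^2$ up to the boundary ([3], [18]). Hence there is a convex $\psi\in C^2(2B)$ such that $\nabla\psi$ maps $2B$ diffeomorphically onto $B$, and $P:=\nabla^2\psi$ has determinant $|B|\,w/w_0$. Changing variables, we find

$$\int_{2B}w\,\langle P^{-1},J\rangle\,dz=\frac{w_0}{|B|}\int_B\operatorname{div}\big(T\circ(\nabla\psi)^{-1}\big)\le w_0\frac{|\partial B|}{|B|}=kw_0 .$$

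For positive semidefinite matrices, the trace of a product is at most the product of the traces. Applied to $P^{1/2}SP^{1/2}$ and $P^{-1/2}JP^{-1/2}$, this gives $w\le\langle P,S\rangle\langle P^{-1},J\rangle$. By the Cauchy–Schwarz inequality,

$$w_0^2\le\int_{2B}\langle P,S\rangle\,dz\cdot kw_0 .$$

Thus $\int_{2B}\langle\nabla^2(k\psi),S\rangle\ge w_0$. Extend $k\psi$ to a convex $k$-Lipschitz function on $\mathbb R^k$ and mollify it. Fatou's lemma then contradicts (2.2). □

The next lemma uses three facts about a random vector with log-concave density $p$ on $\mathbb R^k$:

$$\|\ell\|_4\le C\|\ell\|_2\ \ (\ell\text{ affine}),\qquad E\log p\ge\log\sup p-k,\qquad\|\log p-E\log p\|_4\le C.\tag{2.3}$$

The first follows from Borell's lemma [1], the others from [6, Corollary 4.5 and Theorem 4.1]. The construction is suggested by the entropic barrier [2] and by Nemirovski's self-concordant saddle functions [14].

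**2.2 Lemma:** Let $f$ be a saddle function on a product $U_0\times V_0$ of nonempty compact convex sets, 1-Lipschitz in each of $u$ and $v$. Then $f$ has an extension $f_0$ to $\mathbb R^k$ with the same Lipschitz property, for which the following holds. There are functions $F_t$ and monotone maps $T_t$ on $\mathbb R^k$, jointly smooth in $t>0$ and $z$, with $|T_t|\le\sqrt2$ and

$$f_0-kt\le F_t\le f_0,\qquad\|\nabla^2F_t\|\le C/t,\qquad|t\,\partial_t\,h^T\nabla^2F_t\,h|\le C\,h^T\nabla T_t\,h\quad(h\in\mathbb R^k).\tag{2.4}$$

**Proof:** For $\alpha\in\mathbb R^{k_1}$ and $q\in\mathbb R^{k_2}$ with $|q|\le1$, put

$$\Gamma(\alpha,q):=\min_{u\in U_0}\Big[|\alpha-u|+\max_{v\in V_0}\big(q^Tv-f(u,v)\big)\Big],\qquad f_0(u,v):=\max_{|q|\le1}\big(q^Tv-\Gamma(u,q)\big).$$

The function $\Gamma$ is jointly convex and 1-Lipschitz in $\alpha$, and $\Gamma-|\alpha|$ is bounded. For $\alpha\in U_0$ the minimum is attained at $u=\alpha$. The minimax theorem then gives $f_0=f$ on $U_0\times V_0$. Define

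$$f_t(u,v):=\min_{|y|<1}\Big[u^Ty+t\log\int_{|q|\le1}\int_{\mathbb R^{k_1}}e^{(q^Tv-\alpha^Ty-\Gamma(\alpha,q))/t}\,d\alpha\,dq\Big].$$

The bracket is smooth, has a positive definite Hessian in $y$, and tends to infinity as $|y|\to1$. So the minimizer $y$ is unique and smooth in $(t,u,v)$.

Let $p$ be the probability density proportional to the integrand at this $y$, and let $E$ refer to $p$. Then

$$E\alpha=u,\qquad\nabla_uf_t=y,\qquad\nabla_vf_t=Eq.$$

Write $D:=t\partial_t$, taken at fixed $(u,v)$, and put

$$T_t:=(-\nabla_uf_t,\nabla_vf_t),\qquad F_t:=f_t-Df_t=E[q^Tv-\Gamma(\alpha,q)].$$

Clearly $|T_t|\le\sqrt2$. Jensen's inequality gives $F_t\le f_0$. The second fact in (2.3) gives

$$F_t\ge\sup_{\alpha,q}\big[q^Tv-(\alpha-u)^Ty-\Gamma(\alpha,q)\big]-kt\ge f_0-kt.$$

To compute the Hessian, let $\Sigma$ be the covariance matrix of $\alpha$. Let $\Pi$ be the orthogonal projection of $L^2(p)$ onto the affine functions of $\alpha$. For $h=(h_1,h_2)$ set

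$$X_1:=t^{1/2}h_1^T\Sigma^{-1}(\alpha-u),\qquad X_2:=t^{-1/2}(I-\Pi)(h_2^Tq),\qquad X:=X_1+X_2 .$$

Differentiating $E\alpha=u$ gives $dy=-t\Sigma^{-1}du+\Sigma^{-1}\operatorname{Cov}(\alpha,q)\,dv$. Hence

$$h^T\nabla^2f_t\,h=-EX_1^2+EX_2^2+2h_1^T\nabla_\alpha\Pi(h_2^Tq),\qquad h^T\nabla T_t\,h=EX_1^2+EX_2^2=EX^2.\tag{2.5}$$

In particular, $T_t$ is monotone.

The function $\log p$ is $(2/t)$-Lipschitz in $\alpha$. For a unit vector $e$, integration by parts therefore yields

$$1=-E[e^T(\alpha-u)\,\partial_e\log p]\le(2/t)(e^T\Sigma e)^{1/2}.$$

So $EX_1^2\le4|h_1|^2/t$. Also $EX_2^2\le|h_2|^2/t$, and the mixed term in (2.5) equals $2t^{-1/2}E[X_1h_2^Tq]$. Consequently

$$\|\nabla^2f_t\|\le C/t,\qquad EX^2\le4|h|^2/t.\tag{2.6}$$

It remains to differentiate in $t$. With $Y:=D\log p$ we have $D\,E[G]=E[DG]+E[GY]$. Since $E1$ and $E\alpha$ do not depend on $t$, we get $\Pi Y=0$. Thus

$$Y=t^{-1}(I-\Pi)(\Gamma-q^Tv)=-(I-\Pi)(\log p-E\log p),$$

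and $\|Y\|_4\le C$ by (2.3). For every affine function $\ell$ of $\alpha$,

$$E[\ell X_1]=t^{1/2}h_1^T\nabla\ell,\qquad E[\ell X_2]=E[\ell Y]=0.$$

The functions $DX_1$, $DX_2+X_2/2$ and $DY+Y$ are affine in $\alpha$. Differentiating the last identities therefore gives

$$DX_1=\tfrac12X_1-\Pi(X_1Y),\qquad DX_2=-\tfrac12X_2-\Pi(X_2Y),\qquad DY=-Y-\Pi(Y^2).$$

It follows that

$$D\,EX_1^2=E[X_1^2(1-Y)],\qquad D\,EX_2^2=E[X_2^2(Y-1)],\qquad D\,h_1^T\nabla_\alpha\Pi(h_2^Tq)=E[X_1X_2Y].$$

Inserting this into (2.5) and differentiating once more, we arrive at

$$D\,h^T\nabla^2f_t\,h=E[X^2(Y-1)],$$

$$D^2\,h^T\nabla^2f_t\,h=E\big[2X(DX)(Y-1)+X^2DY+X^2(Y-1)Y\big].$$

We have $\|X\|_4\le C\|X\|_2$ by (2.3), and hence $\|DX\|_2\le C\|X\|_2$. Also $\|DY\|_2\le C$. By Hölder's inequality, both expressions are at most $C\,EX^2$ in absolute value. Since $F_t=(1-D)f_t$ and $DF_t=(D-D^2)f_t$, the rest of (2.4) follows from (2.5) and (2.6). □

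**2.3 Theorem:** There is a constant $C_0$, depending only on $k$, such that every saddle function $f$ on $Z$ satisfying (1.3) with $L=1$ can be written as

$$f(z)=f(0)+C_0\sum_{l\ge0}4^lG_l(2^{-l}z)\qquad(z\in Z).\tag{2.7}$$

Here $G_l=\sum_ir_{li}\in\mathcal G$, and $r_{li}(z)=0$ whenever $l\ge1$ and $|z|\le1/4$.

**Proof:** Fix a smooth, radially nonincreasing $\chi_0$ that equals 1 on $B/2$ and 0 outside $B$. For $l\ge1$ put $\chi_l(z):=\chi_0(z)-\chi_0(2z)$. Then $\sum_l\chi_l(2^{-l}z)=1$.

For fixed $l$, apply Lemma 2.2 to $(f(2^lz)-f(0))/(2\cdot4^l)$ on the set of $(u,v)\in2^{-l}Z$ with $|u|,|v|\le1$. Put $e_0:=F_1$ and $e_i:=F_{2^{-i}}-F_{2^{1-i}}$ for $i\ge1$, so that $\sum_ie_i=f_0$.

On $2B$ we have $|e_i|\le C2^{-i}$ and $\|\nabla^2e_i\|\le C2^i$. Taylor's formula with step $2^{-i}$ gives $|\nabla e_i|\le C$ on $B$.

For $i\ge1$, apply Lemma 2.1 to $\int_{2^{-i}}^{2^{1-i}}T_t\,dt/t$, whose norm is at most $\sqrt2\log2<1$. By (2.4), the resulting function $g_i$ satisfies $\pm\nabla^2e_i\le C\nabla^2g_i$ on $B$. Set $g_0:=0$. The product rule shows that $C(g_i+H)$ controls $\chi_le_i$ for every $i$. Hence $r_{li}:=2\chi_le_i/C_0$ satisfies (2.1) for large $C_0$, and (2.7) holds. □

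## 3. Variation of expectation functionals along martingales

Let $\lambda$ be the uniform distribution on $B$. For $\mu$ with finite first moment, put

$$\Theta(\mu):=\max\{E[\xi^T\zeta]\mid\xi\sim\mu,\ \zeta\sim\lambda\}=\min_\psi\Big(\int\psi\,d\mu+\int\psi^*d\lambda\Big).\tag{3.1}$$

The minimum is over convex 1-Lipschitz functions $\psi$, and $\psi^*$ is the conjugate. Equality and attainment are Kantorovich duality ([19, Theorem 5.10]). For optimal choices, $\zeta\in\partial\psi(\xi)$ almost surely.

Note that $0\le\Theta(\mu)\le\int|z|\,d\mu$. By the dual formula, $\Theta$ is nondecreasing in the convex order. The following lemma is the main step towards (1.4). It uses a contact-set argument of Alexandrov–Bakelman–Pucci type.

**3.1 Lemma:** Let $z,z'$ be integrable random vectors with laws $\nu,\mu$ and $E[z'|z]=z$. If $|r|\le t$ and $r$ is controlled by a 1-Lipschitz function $g$, then

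$$\Big|\int r\,d(\mu-\nu)\Big|\le6\sqrt{kt\,(\Theta(\mu)-\Theta(\nu))}.$$

**Proof:** Let $\psi$ and $(\xi,\zeta)$ be optimal in (3.1) for $\kappa:=(\mu+\nu)/2$. Using $\psi$ as a competitor for $\nu$, we get

$$\tfrac12\int\psi\,d(\mu-\nu)\le\Theta(\kappa)-\Theta(\nu)\le\Theta(\mu)-\Theta(\nu).\tag{3.2}$$

Fix $0<s<1$. Let $\psi_s$ be the convex envelope of $\psi-sg$, and let $K:=\{\psi_s=\psi-sg\}$. We claim that

$$\kappa(K)\ge(1-s)^k.\tag{3.3}$$

The convex function $\psi^*$ is $\lambda$-integrable, hence finite in the interior of $B$. So $\psi(w)-\rho|w|$ is bounded below for every $\rho<1$. For $|q|<1-s$, the function $\psi(w)-sg(w)-q^Tw$ therefore attains its minimum. A minimum point $w$ lies in $K$ and satisfies $q\in\partial\psi_s(w)$. Thus $\psi_s$ is finite, $K$ is closed, and $|\partial\psi_s(K)|\ge(1-s)^k|B|$.

The Monge–Ampère measure of a sum of convex functions is at least the sum of their Monge–Ampère measures ([5, Chapter 2]). Hence $|\partial(\psi_s+sg)(K)|\ge|\partial\psi_s(K)|$. Moreover $\psi_s+sg\le\psi$ with equality on $K$, so $\partial(\psi_s+sg)(K)\subseteq\partial\psi(K)\subseteq B$. We conclude that $\lambda(\partial\psi(K))\ge(1-s)^k$. Almost surely $\partial\psi^*(\zeta)=\{\xi\}$, so $\zeta\in\partial\psi(K)$ implies $\xi\in K$. This proves (3.3).

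On the event $\{z\in K\}$, Jensen's inequality gives

$$E[(\psi-sg)(z')|z]\ge E[\psi_s(z')|z]\ge(\psi-sg)(z).$$

Since $g\pm r$ are convex, on this event

$$|E[r(z')-r(z)|z]|\le E[g(z')-g(z)|z]\le s^{-1}E[\psi(z')-\psi(z)|z].$$

The last expression is nonnegative everywhere. The complementary event has probability at most $2\kappa(\mathbb R^k\setminus K)\le2ks$, and there we use $|r|\le t$. With (3.2) we obtain

$$\Big|\int r\,d(\mu-\nu)\Big|\le\frac2s\big(\Theta(\mu)-\Theta(\nu)\big)+4kst .$$

This also holds, trivially, for $s\ge1$. Minimizing over $s>0$ completes the proof. □

**3.2 Lemma:** For every martingale $z_0,\dots,z_n$ in $\mathbb R^k$ and all $G_0,\dots,G_{n-1}\in\mathcal G$,

$$\sum_{j<n}|E[G_j(z_{j+1})-G_j(z_j)]|^{3/2}\le C\,E|z_n|.$$

**Proof:** Let $\mu_j$ be the law of $z_j$, and put

$$\Delta_j:=\Theta(\mu_{j+1})-\Theta(\mu_j)+\int H\,d(\mu_{j+1}-\mu_j).$$

Both parts of $\Delta_j$ are nonnegative, and $\sum_j\Delta_j\le2E|z_n|$.

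Write $G_j=\sum_ir_i$ as in (2.1). The partial sum over $i<N$ is controlled by $3(2^N-1)H$. Applying Lemma 3.1 to the other terms, we get

$$|E[G_j(z_{j+1})-G_j(z_j)]|\le3(2^N-1)\Delta_j+C(2^{-N}\Delta_j)^{1/2}.$$

Choose the least $N\ge0$ with $2^{-N}\le\Delta_j^{1/3}$, or $N=0$ if $\Delta_j=0$. The right-hand side is then at most $C\Delta_j^{2/3}$. Summation gives the assertion. □

**3.3 Theorem:** Let $z_0,\dots,z_n$ be a square integrable martingale with values in $Z$. Let $f_0,\dots,f_{n-1}$ be saddle functions on $Z$ satisfying (1.3) with $L=1$. Then

$$\Big(\sum_{j<n}|E[f_j(z_{j+1})-f_j(z_j)]|^{3/2}\Big)^{2/3}\le C(1+E|z_n|^2).$$

**Proof:** Decompose $f_j$ as in (2.7), with functions $G_{lj}$, and put

$$d_{lj}:=E[G_{lj}(2^{-l}z_{j+1})-G_{lj}(2^{-l}z_j)].$$

The series (2.7) is dominated by $C(1+|z|^2)$. By Minkowski's inequality it suffices to bound $\sum_l4^l\|d_l\|$, where $\|\cdot\|$ is the $\ell^{3/2}$-norm in $j$. Lemma 3.2 gives $\|d_0\|\le C(1+E|z_n|)$.

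For $l\ge1$, let $z^*:=\max_j|z_j|$ and $\Omega_l:=\{z^*>2^{l-2}\}$. We may assume $P(\Omega_l)>0$, since otherwise $d_l=0$. Let $\tau$ be the first $j$ with $|z_j|>2^{l-2}$, and $\tau:=\infty$ outside $\Omega_l$. All $G_{lj}$ vanish at $2^{-l}z_i$ for $i<\tau$.

By optional sampling, $\tilde z_j:=2^{-l}z_{\max\{j,\tau\}}$ is a martingale under $P(\cdot|\Omega_l)$. Distinguishing $\tau\le j$, $\tau=j+1$ and $\tau>j+1$, and using $|G_{lj}|\le2$, we find

$$\big|d_{lj}-P(\Omega_l)\,E[G_{lj}(\tilde z_{j+1})-G_{lj}(\tilde z_j)\,|\,\Omega_l]\big|\le2P(\tau=j+1).$$

Lemma 3.2, together with $x^{2/3}\le1+x$, yields

$$4^l\|d_l\|\le C\,E\big[(4^l+2^l|z_n|)\,1_{\Omega_l}\big].$$

The sum over $l\ge1$ is at most $C\,E(z^*)^2$. Doob's inequality finishes the proof. □

For a single integrand, the decomposition gives more.

**3.4 Theorem:** Let $f$ be a saddle function on $Z$ satisfying (1.3) with $L=1$.

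a) For every square integrable martingale $z_0,\dots,z_n$ in $Z$,

$$\sum_{j<n}|E[f(z_{j+1})-f(z_j)]|\le C(1+E|z_n|^2)\log(2n).$$

b) Let $\mu,\nu$ be distributions on $Z$ with $\bar M:=M(\mu)+M(\nu)<\infty$, and let $\delta:=\delta(\mu,\nu)$. Then

$$\Big|\int f\,d(\mu-\nu)\Big|\le C\,\delta\log(2\bar M/\delta),$$

where the right-hand side is 0 if $\delta=0$.

**Proof:** By (2.7), $f=f(0)+C_0\sum_iR_i$ on $Z$, where

$$R_i(z):=\sum_l4^lr_{li}(2^{-l}z),\qquad|R_i(z)|\le C2^{-i}(1+|z|^2).$$

Let $g_{li}$ be a 1-Lipschitz function controlling $r_{li}$, with $g_{li}(0)=0$. For $l\ge1$, replace it by

$$\max\{0,\ g_{li}(z)+4|z|-5/8\}.$$

The second entry is positive for $|z|>5/24$, and $r_{li}=0$ for $|z|<1/4$. Since convexity is a local property, the new function still controls $r_{li}$. It is 5-Lipschitz and vanishes for $|z|\le1/8$.

Hence the locally finite sum $g_i(z):=\sum_l4^lg_{li}(2^{-l}z)$ controls $R_i$ and satisfies (1.3) with $L=C$. So does $R_i$ satisfy (1.3) with $L=C$, because (2.1) implies $|\nabla r_{li}|\le2$.

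In a), each increment of $ER_i(z_j)$ is bounded in absolute value by the increment of $Eg_i(z_j)$, and these telescope. Together with the bound on $|R_i|$, this shows that $R_i$ contributes at most $C(1+E|z_n|^2)\min\{1,n2^{-i}\}$.

In b), write $R_i=(g_i+R_i)-g_i$. Its contribution is at most $C\min\{\delta,2^{-i}\bar M\}$, and $\delta\le\bar M$. Summing over $i$ proves both assertions. □

**3.5 Remark:** The constant in Theorem 3.3 must depend on the dimension. Let $z_j:=n^{-1/2}(\epsilon_1,\dots,\epsilon_j,0,\dots,0)\in\mathbb R^n$ with independent random signs, and let $f_j$ be the absolute value of coordinate $j+1$. The left-hand side is then $n^{1/6}$.

## 4. Oscillation bounds for approximations of linear programs with complete fixed recourse

We return to (1.1)–(1.3). Let $S_0,S_1,\dots$ be finite Borel partitions of $Z$, each refining its predecessor. Let $\mu_j$ place the mass $\mu(S)$ at the conditional mean of each cell $S\in S_j$ of positive measure. Put $\Phi(\mu,x):=\int Q(z,x)\,\mu(dz)$.

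**4.1 Theorem:** Assume $M(\mu)<\infty$. Then, with $C$ depending only on $k$:

a) $\displaystyle\sum_{j\ge0}|\varphi(\mu_{j+1})-\varphi(\mu_j)|^{3/2}\le\sum_{j\ge0}\sup_{x\in X_0}|\Phi(\mu_{j+1},x)-\Phi(\mu_j,x)|^{3/2}\le(CLM(\mu))^{3/2}$.

b) For each fixed $x\in X_0$ and $n\ge1$,

$$\sum_{j<n}|\Phi(\mu_{j+1},x)-\Phi(\mu_j,x)|\le CLM(\mu)\log(2n).$$

c) For every distribution $\nu$ on $Z$ with $M(\nu)<\infty$,

$$|\varphi(\mu)-\varphi(\nu)|\le CL\,\delta(\mu,\nu)\log\frac{2(M(\mu)+M(\nu))}{\delta(\mu,\nu)}.$$

**Proof:** On the probability space $(Z,\mu)$, the conditional expectations $z_j:=E[z|S_j]$ form a $Z$-valued martingale with laws $\mu_j$, and $1+E|z_j|^2\le M(\mu)$. We always have

$$|\varphi(\mu)-\varphi(\nu)|\le\sup_{x\in X_0}|\Phi(\mu,x)-\Phi(\nu,x)|.$$

For a), apply Theorem 3.3 to $f_j:=Q(\cdot,x_j)/L$, take the supremum over all $x_j\in X_0$, and let $n\to\infty$. Parts b) and c) follow from Theorem 3.4. □

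**4.2 Corollary:** Assume $M(\mu)<\infty$ and let $\varepsilon>0$. If $j_0<\dots<j_N$ and $|\varphi(\mu_{j_{i+1}})-\varphi(\mu_{j_i})|\ge\varepsilon$ for all $i<N$, then $N\le(CLM(\mu)/\varepsilon)^{3/2}$. Moreover,

$$\sum_{j<n}|\varphi(\mu_{j+1})-\varphi(\mu_j)|\le CLM(\mu)\,n^{1/3}.\tag{4.1}$$

**Proof:** The partitions $S_{j_i}$ again refine each other, so Theorem 4.1 a) applies to them. For (4.1), use Hölder's inequality. □

**4.3 Remark:** Estimate (4.1) cannot be obtained by summing bounded Lipschitz or Fortet–Mourier distances. For a simple random walk with $n$ steps of length $n^{-1/2}$, consecutive laws live on interlacing lattices, so these distances add up to order $n^{1/2}$.

As to Theorem 4.1 c), we always have $\delta\le\zeta_2$, and $\delta$ may be much smaller. For the uniform distribution on an interval cut into $n$ equal cells, $\zeta_2$ has order $n^{-1}$ and $\delta$ has order $n^{-2}$. On bounded sets, $\delta$ is equivalent to the symmetrized barycentric transport cost of [8], by the duality theorem proved there.

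## 5. On the sharpness of the estimates

Our examples are martingales on finite probability spaces, with values in a square $Z\subset\mathbb R^2$. They fit into Section 4 as follows. Perturb the final value within $Z$ so that it becomes an injective function on the probability space, and take its conditional expectations. The filtration is then induced by refining partitions of $Z$. All quantities below change arbitrarily little if the perturbation is small.

In this section, $C$ and $\gamma>0$ denote absolute constants.

**5.1 Proposition:** For every sufficiently large $n$ there are a problem (1.1) with $Z=[0,1]^2$ and $L=\sqrt2$, a distribution $\mu$, and refining partitions such that

$$\sum_{j<n}|\varphi(\mu_{j+1})-\varphi(\mu_j)|\ge\gamma\,n^{1/3}.$$

In particular, (1.4) fails for every exponent below 3/2.

**Proof:** Let $K$ be the largest even number with $2K^3\le n$. Let $X_0$ be the unit simplex in $\mathbb R^{K-1}$, let $c=0$, and put

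$$Q((u,v),x):=\sum_{l=1}^{K-1}x_l\big(|v-l/K|-|u-l/K|\big).$$

This has the form (1.2) with complete recourse, since for $x_l\ge0$

$$x_l|v-l/K|=\min\{y_1+y_2\mid y_1-y_2=(v-l/K)x_l,\ y\ge0\},$$

$$-x_l|u-l/K|=\min\{(u-l/K)(y_3-y_4)+y_5\mid y_3+y_4-y_5=x_l,\ y\ge0\}.$$

Define a martingale $\xi_j$ with $\xi_0=1/2$ as follows. Let $l(j)$ run through $1,\dots,K-1$ cyclically, $K^2$ times. At time $j$, the process jumps by $\pm1/K$ with equal probabilities if $\xi_{j-1}=l(j)/K$. Otherwise it stays where it is. Let $\pi_j$ be the probability of a jump at time $j$. Then

$$E|\xi_j-l/K|-E|\xi_{j-1}-l/K|=\begin{cases}\pi_j/K,&l=l(j),\\0,&\text{otherwise.}\end{cases}$$

Until it reaches 0 or 1, the process jumps at least once per cycle. By Kolmogorov's inequality, with probability at least 1/2 it needs more than $K^2/8$ jumps to get there. Hence $\sum_j\pi_j\ge K^2/16$.

Take an independent copy $\xi'$, and let $(u,v)$ run through

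$$(\xi_0,\xi_0'),\ (\xi_1,\xi_0'),\ (\xi_1,\xi_1'),\ (\xi_2,\xi_1'),\ \dots$$

This martingale has at most $n$ steps. The optimal value is $0$ for the law of $(\xi_j,\xi'_j)$, and $-\pi_j/K$ for the law of $(\xi_j,\xi'_{j-1})$. Its total variation is therefore at least $K/8$. □

For the logarithms we need saddle functions with a rough restriction to the diagonal. Related questions are studied in [11] for separately convex functions, and in [13] for functions convex in space and monotone in time. The $L^1$ estimate for Riesz products below is an elementary instance of a phenomenon treated by Latała [12].

**5.2 Lemma:** For every sufficiently large $N$ there is a smooth saddle function $f$ on $\mathbb R^2$, $C$-Lipschitz on $[-13,13]^2$, such that $h(t):=f(t,t)$ has period $2\pi$ and

$$|h'''|\le C6^N,\qquad\int_0^{2\pi}|h''|\,dt\ge\gamma N.$$

**Proof:** In the coordinates $u=t-s$, $v=t+s$, the saddle property reads

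$$|f_{tt}+f_{ss}|\le2f_{ts}.\tag{5.1}$$

For a small $\theta\in(0,1/2]$, put $w_0:=1$ and $w_j(t):=\prod_{l=1}^j(1+\theta\cos4^lt)$. Leibniz' rule gives $|w_{j-1}^{(r)}|\le(4^j/3)^rw_{j-1}$. Hence the periodic function

$$h_j(t):=\theta\operatorname{Re}\Big[e^{\mathrm i4^jt}\sum_{r\ge0}(-1)^r(r+1)(\mathrm i4^j)^{-r-2}w_{j-1}^{(r)}(t)\Big]$$

satisfies

$$h_j''=w_j-w_{j-1},\qquad|h_j^{(r)}|\le C\theta\,4^{j(r-2)}w_{j-1}\quad(0\le r\le4).$$

Let $\omega$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. With numbers $\epsilon_j\in\{0,1\}$ to be chosen, put

$$f:=ts+\sum_{j=1}^N\omega(4^js)\Big[s\,h_j'(t)+\epsilon_j\big(h_j(t)-\tfrac12s^2h_j''(t)\big)\Big].$$

Then $h=\sum_j\epsilon_jh_j$. Since $w_j\le(3/2)^j$, the bounds on the Lipschitz constant and on $h'''$ follow.

To check (5.1), fix $s$. Let $J$ be the largest $j\in\{1,\dots,N\}$ with $4^j|s|\le1$, and $J:=0$ if there is none. For $j\le J$, the $j$-th summand has mixed derivative $h_j''-\epsilon_jsh_j'''$ and Laplacian $sh_j'''-\frac12\epsilon_js^2h_j^{(4)}$. Each term containing $s$ is bounded by

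$$C\theta4^{j-J}w_{j-1}\le C\theta2^{j-J}w_J.$$

The summand $J+1$, if present, has second derivatives bounded by $C\theta w_J$. The later summands vanish near this value of $s$. Thus $f_{ts}=(1+O(\theta))w_J$ and $f_{tt}+f_{ss}=O(\theta)w_J$. We fix $\theta$ so small that (5.1) holds.

Let $E$ denote the mean over a period. For trigonometric polynomials $q_l$ of degree at most 2, we have $E\prod_lq_l(4^lt)=\prod_lEq_l$. Hence

$$E|h_j''|\ge\theta E[w_{j-1}\cos^24^jt]=\theta/2.$$

Using $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/2$, we obtain for $i<j$

$$E\min\{|h_i''|,|h_j''|\}\le\theta E\sqrt{w_{i-1}w_{j-1}}\le\theta\rho^{j-i},\qquad\rho:=1-\theta^2/32.$$

Choose $d\in\mathbb N$ with $\rho^d\le1/9$, and let $\epsilon_j=1$ exactly when $d$ divides $j$. The elementary inequality

$$\Big|\sum_jx_j\Big|\ge\sum_j|x_j|-2\sum_{i<j}\min\{|x_i|,|x_j|\}$$

now gives $E|h''|\ge\lfloor N/d\rfloor\,\theta/4$. □

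**5.3 Proposition:** Among the problems (1.1) with $Z=[-13,13]^2$, $X_0=\{0\}$ and $L\le C$, the following occur.

a) For every sufficiently large $n$ there are a problem, a distribution and refining partitions with

$$\sum_{j<n}|\Phi(\mu_{j+1},0)-\Phi(\mu_j,0)|\ge\gamma\log n.$$

b) There are problems and distributions $\mu,\nu$ with arbitrarily small $\delta=\delta(\mu,\nu)>0$ and $|\varphi(\mu)-\varphi(\nu)|\ge\gamma\,\delta\log(1/\delta)$.

**Proof:** Take $f$ and $h$ from Lemma 5.2. Put $K:=8^N$, $\sigma:=2\pi/K$ and

$$\Delta_i:=h((i+1)\sigma)-2h(i\sigma)+h((i-1)\sigma),\qquad I:=\{i\mid0\le i<K,\ \Delta_i>0\}.$$

Over one period, $\sum_i\Delta_i=0$ and $\sum_i|\Delta_i|=\sigma\big(\int_0^{2\pi}|h''|+O(6^N\sigma)\big)$. So for large $N$,

$$\sum_{i\in I}\Delta_i\ge\gamma N/K.\tag{5.2}$$

Start a random walk with steps $\pm\sigma$ from the uniform distribution on $\{0,\sigma,\dots,(K-1)\sigma\}$. Run it for $K^2/2$ steps, stopping it when its displacement reaches $\pm2\pi$. By Kolmogorov's inequality, it is never stopped with probability at least 1/2. Given that it has not yet been stopped, its position index is uniform modulo $K$.

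Split each step into two half-steps. In the first, the walk moves if its index modulo $K$ lies in $I$. In the second, it moves if it did not move in the first. Placed on the diagonal of $Z$, this is a martingale with $K^2=64^N$ steps.

By (5.2), each first half-step raises the expectation of $f$ by at least $\gamma N/K^2$. The total variation is thus at least $\gamma N$, which gives a) for the integrand $f$.

Let $\nu,\mu$ be the laws before and after the very first half-step. For a test function $g$ in (1.5), the second differences along the diagonal grid are nonnegative and add up to at most $C\sigma$. Hence $0<\delta(\mu,\nu)\le C/K^2$, while $\int f\,d(\mu-\nu)\ge\gamma N/K^2$. This gives b) for $f$.

It remains to find a recourse function that agrees with $f$ at the finitely many points $z_i=(u_i,v_i)$ visited. Let $(p_i,q_i):=\nabla f(z_i)$, so that $|p_i|,|q_i|\le C_1$ for an absolute $C_1$. Define

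$$Q((u,v),0):=\min_{y\in\mathbb R}\Big\{uy+\max_i\big[f(z_i)-u_iy+q_i(v-v_i)\big]+27\max\{0,|y|-C_1\}\Big\}.$$

For $|u|\le13$ the minimum is attained with $|y|\le C_1$. So this function is $C_1$-Lipschitz in each variable on $Z$.

The term $i=j$ shows that $Q(z_j,0)\ge f(z_j)$. The choice $y=p_j$ gives equality, because

$$f(z_i)+q_i(v_j-v_i)\le f(u_i,v_j)\le f(z_j)+p_j(u_i-u_j).$$

Finally, $Q$ is the minimum of $uy+y'$ subject to finitely many constraints $y'\ge\ell(y,v)$ with $\ell$ affine. These are feasible for every right-hand side. Splitting the free variables and adding slacks gives the form (1.2) with complete recourse. □

**5.4 Remark:** The linear programs in these examples grow with $n$. The examples therefore show optimality of bounds in terms of $k$, $L$ and $M(\mu)$, not for one fixed program. Proposition 5.1 also uses a random technology matrix and a first stage of growing dimension. If the technology matrix is deterministic, or the first-stage dimension is fixed, our results place the worst-case order in (4.1) between $\log n$ and $n^{1/3}$. We do not know the exact order in these subclasses.
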